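# On the uniqueness of the open-loop equilibrium in linear control problems with semivariance and higher-order partial moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study time-inconsistent control problems whose objective is the conditional mean of the terminal state minus an expected penalty on the deviation from that mean. The state is scalar, the dynamics are linear with deterministic continuous coefficients, and the market is complete. The penalty is convex. Its second derivative is a function whose variation grows at most polynomially; it may jump, and at least one of its one-sided limits at the origin is positive. We prove that, on every horizon, there is exactly one open-loop Nash equilibrium among all adapted controls with the natural integrability. It is deterministic and depends only on the even part of the penalty. In particular, in this model the mean-semivariance problem has a unique square-integrable equilibrium, which is a mean-variance equilibrium. The proof is an energy estimate for the conditional put function of the terminal state, which is compared first with a family of Laplace laws and then with the normal law. Examples show that uniqueness can fail if the penalty is not convex, or if its second derivative is unbounded at the origin.

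**Keywords:** stochastic control, semivariance, partial moment, time-consistent, open-loop Nash equilibrium control, uniqueness

**AMS2010 classification:** Primary: 93E20, 91G80; Secondary: 60H30, 91G10

## 1 Introduction

Variance penalizes gains and losses alike. For this reason Markowitz (1959) proposed to replace it by the semivariance, which counts only the outcomes below the mean. In continuous time this proposal meets an obstacle: Jin, Yan and Zhou (2005) proved that mean-semivariance efficient strategies do not exist, apart from a trivial case. The criterion is also time-inconsistent. It is therefore natural to follow Strotz (1955) and look for an equilibrium among the successive selves of the agent. For the variance, this was done by Basak and Chabakauri (2010), Hu, Jin and Zhou (2012), and Björk, Khapko and Murgoci (2017), among others.

Wang, Liu, Bensoussan, Yiu and Wei (2025), cited below as Wang et al. (2025), carried this approach over to higher-order central moments. For linear dynamics they found a deterministic equilibrium that ignores the preference on odd-order moments. They then passed to objectives of the form
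$$\kappa\,\mathbb E_t[X_T]-\mathbb E_t\big[S(X_T-\mathbb E_t[X_T])\big],$$
and suggested in their last remark that the deterministic equilibrium for a general penalty $S$ should be the one for the even part of $S$.

Taken at face value, this says that a time-consistent investor makes no distinction between downside and upside risk. However, a deterministic control produces a normal terminal law, and a centered normal law cannot detect the odd part of $S$. An agent who fears only the downside has a reason to build a skewed law by trading in a path-dependent way. The conclusion therefore depends on whether any such strategy is an equilibrium.

The known results do not decide this. Hu, Jin and Zhou (2017) proved uniqueness among adapted controls for scalar linear-quadratic and mean-variance problems. Wang, Liu and Wei (2025) characterized open-loop equilibria for finitely many central moments, and solved a mean-variance-skewness problem through a quadratic backward equation. For general law-dependent preferences, Liang, Xia and Yuan (2023) gave verification theorems, and Liang, Wang and Xia (2024) proved uniqueness within the deterministic strategies. To our knowledge, uniqueness among adapted controls was unknown for the semivariance, even in the Black–Scholes model.

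The semivariance presents three difficulties:

- The equilibrium condition does not reduce to finitely many moments.
- The effective risk aversion is the conditional shortfall probability, which has no a priori lower bound.
- With constant coefficients the problem is invariant under Brownian scaling, so shortening the horizon produces no small parameter.

This paper makes three contributions, all for scalar linear dynamics with deterministic coefficients in a complete market. *Firstly*, for the convex penalties of Assumption 2.1, we show that every open-loop equilibrium satisfies conditional moment bounds of the same order as the deterministic one (Theorem 3.3). *Secondly*, as the main result, we prove under the same assumption that the deterministic equilibrium is the only one (Theorem 4.5). No boundedness or Markov property of the control is required, and there is no smallness condition on the horizon or on the asymmetry of $S$. The result covers the semivariance, alone or combined with higher-order partial moments. *Finally*, we give a non-convex penalty with a quadratic even part and a second, non-normal equilibrium (Example 5.3). Thus the irrelevance of the odd part is not an automatic feature of Brownian models.

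Several ingredients have known origins. The use of Lebesgue points in the necessary condition follows Hu, Jin and Zhou (2017), and the moment estimate uses a distribution-function argument in the spirit of Burkholder (1973). Our energy identity is of the type used for degenerate backward stochastic PDEs (Ma and Yong, 1999). It is applied to a tracking error like that of El Karoui, Jeanblanc-Picqué and Shreve (1998). We absorb quadratic terms by a convex transformation, as in Kobylanski (2000), and move a barrier as in the sliding method (Berestycki and Nirenberg, 1991). The new element is the chain of Laplace and normal barriers in Section 4, which makes the estimate global.

Section 2 formulates the problem and records the deterministic equilibrium. Section 3 derives a necessary condition and the moment estimate. Section 4 proves uniqueness. Section 5 treats particular cases, and Section 6 concludes.

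## 2 Model and problem formulation

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$ with completed natural filtration $(\mathcal F_t)$, and write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$. Let $N$ be a standard normal variable with density $\varphi$ and distribution function $\Phi$. The letter $K$ denotes deterministic constants that may change from line to line.

The real-valued state satisfies
$$dX_s=(A_sX_s+B_s\cdot u_s+C_s)\,ds+(D_su_s+F_s)\cdot dW_s,\qquad X_0=x_0. \tag{2.1}$$
Here $u$ is $\mathbb R^d$-valued, the coefficients are deterministic and continuous, and each $d\times d$ matrix $D_s$ is invertible. For $d=1$ this is the linear model of Wang et al. (2025, Section 5). Given $\kappa\ge0$, the objective at time $t$ is
$$J_t(u)=\kappa\,\mathbb E_t[X_T]-\mathbb E_t\big[S(X_T-\mathbb E_t[X_T])\big]. \tag{2.2}$$
The following assumption is in force except in Section 5.2.

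**Assumption 2.1.** For some $n\ge2$:

1. $S$ is convex and $C^1$, and $S'$ is locally absolutely continuous.
2. $S''$ has a version of locally bounded variation, and the measure $\nu=dS''$ satisfies $|\nu|([-x,x])\le K(1+x)^{n-2}$ for $x\ge0$.
3. $S''(0-)+S''(0+)>0$.

Subtracting an affine function from $S$ changes $J_t$ by a constant. So we take $S(0)=S'(0)=0$, and then $S\ge0$. The semivariance penalty $S(x)=(x^-)^2$ satisfies the assumption with $n=2$.

**Definition 2.2.** A progressively measurable $u$ is *admissible* if $\mathbb E\int_0^T|u_s|^2ds<\infty$ and $\mathbb E|X_T|^n<\infty$. Put $u^{t,\varepsilon,v}=u+v1_{[t,t+\varepsilon)}$. An admissible $u$ is an *open-loop Nash equilibrium control* (ONEC) if, for a.e. $t$ and every $\mathcal F_t$-measurable $v$ for which these variations are admissible,
$$\liminf_{\varepsilon\downarrow0}\frac{J_t(u)-J_t(u^{t,\varepsilon,v})}{\varepsilon}\ge0\qquad\text{a.s.}$$

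Controls that agree $dt\otimes d\mathbb P$-a.e. are identified. Set
$$\vartheta_s=(D_s^\top)^{-1}B_s,\qquad\lambda_s=\kappa\vartheta_s,\qquad\theta_t=\int_t^T|\vartheta_s|^2ds,\qquad\pi_s=e^{\int_s^TA}(D_su_s+F_s).$$
For a constant $\Theta$ that does not depend on $u$,
$$X_T=\Theta+\int_0^T\pi_s\cdot(\vartheta_s\,ds+dW_s). \tag{2.3}$$

Define
$$h(y)=\mathbb E[S''(\sqrt y\,N)]\quad(y>0),\qquad h(0)=\tfrac12\big(S''(0-)+S''(0+)\big).$$
The function $h$ is continuous and positive, and it depends only on the even part of $S$. For $y\ge1$ it is at least a positive multiple of $y^{-1/2}$, so $\int_0^\infty h^2=\infty$. We may therefore define
$$\int_0^{y_t}h(z)^2dz=\kappa^2\theta_t,\qquad\bar Z_t=\frac{\lambda_t}{h(y_t)},\qquad\bar u_t=D_t^{-1}\big(e^{-\int_t^TA}\bar Z_t-F_t\big). \tag{2.4}$$
Then $y_t=\int_t^T|\bar Z_s|^2ds$. The control $\bar u$ is that of Wang et al. (2025), written for a general penalty.

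**Lemma 2.3.** *The control $\bar u$ is an ONEC.*

**Proof.** Let $\pi$ correspond to $\bar u^{t,\varepsilon,v}$. Given $\mathcal F_t$, the terminal state is normal with variance $y_t+\int_t^{t+\varepsilon}(|\pi_s|^2-|\bar Z_s|^2)ds$. Gaussian integration by parts gives $\frac d{dy}\mathbb ES(\sqrt yN)=h(y)/2$. Since $\lambda_t=h(y_t)\bar Z_t$,
$$J_t(\bar u)-J_t(\bar u^{t,\varepsilon,v})=\tfrac\varepsilon2h(y_t)|\pi_t-\bar Z_t|^2+o(\varepsilon).\qquad\square$$

## 3 Necessary condition for ONEC: first-order equation and moment estimate

We use two standard facts.

- **Martingale representation.** Let $g\in L^\alpha(\mathcal F_T)$, $\alpha>1$, take values in a separable Hilbert space. Then $\mathbb E_tg=\mathbb Eg+\int_0^t\psi_s\cdot dW_s$ with $\mathbb E(\int_0^T\|\psi_s\|^2ds)^{\alpha/2}<\infty$. This follows from the case $\alpha=2$ by truncation and the Doob and Burkholder–Davis–Gundy inequalities.
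- **John–Nirenberg inequality** (Kazamaki, 1994, Chapter 2). Let $M$ be a continuous martingale with $\mathbb E_\sigma|M_T-M_\sigma|\le a$ for all stopping times $\sigma\ge t$. Then $\mathbb E_\sigma\sup_{s\ge\sigma}|M_s-M_\sigma|^j\le K_ja^j$ for all such $\sigma$ and all $j\ge1$.

For $\xi\in L^n(\mathcal F_T)$, write $M_t=\mathbb E_t\xi$ and $dM=Z\cdot dW$. For every $j$, the random function $m\mapsto S'(\xi-m)$ belongs to $L^{n/(n-1)}(\Omega;H^1(-j,j))$. Hence there is a field $\Lambda_s(m)$, continuous in $m$, such that
$$d\,\mathbb E_s[S'(\xi-m)]=\Lambda_s(m)\cdot dW_s,\qquad\mathbb E\Big(\int_0^T\sup_{|m|\le j}|\Lambda_s(m)|^2ds\Big)^{1/2}<\infty. \tag{3.1}$$
Let $\sigma\le\tau$ be stopping times, let $m$ be bounded and $\mathcal F_\sigma$-measurable, and let $\int_\sigma^\tau|k_s|^2ds$ be bounded. Approximating $m$ by simple variables gives
$$\mathbb E_\sigma\Big[S'(\xi-m)\int_\sigma^\tau k_s\cdot dW_s\Big]=\mathbb E_\sigma\int_\sigma^\tau k_s\cdot\Lambda_s(m)\,ds. \tag{3.2}$$

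**Lemma 3.1.** *The terminal state $\xi$ of any ONEC satisfies*
$$\Lambda_t(M_t)=\lambda_t,\qquad dt\otimes d\mathbb P\text{-a.e.} \tag{3.3}$$

**Proof.** Take $v\in\mathbb Q^d$ with $|v|\le1$. Put $k_s=e^{\int_s^TA}D_sv$ and $I=\int_t^{t+\varepsilon}k_s\cdot dW_s$. By (2.3),
$$J_t(u^{t,\varepsilon,v})-J_t(u)=\int_t^{t+\varepsilon}k_s\cdot\lambda_s\,ds-\mathbb E_t\big[S(\xi-M_t+I)-S(\xi-M_t)\big].$$
The first-order Taylor remainder is at most $K(1+|\xi-M_t|+|I|)^{n-2}I^2$. By Hölder's inequality, its conditional mean is at most $\chi_t|v|^2\varepsilon$ for an a.s. finite variable $\chi_t$.

Let $t$ be a Lebesgue point of each of the Bochner integrable maps $s\mapsto\Lambda_s\in L^1(\Omega;C[-j,j])$. Apply (3.2) on the events $\{|M_t|\le j\}$. It follows that
$$\varepsilon^{-1}\mathbb E_t[S'(\xi-M_t)I]\to k_t\cdot\Lambda_t(M_t)$$
in probability, and hence a.s. along a sequence. The equilibrium inequality now gives $k_t\cdot(\lambda_t-\Lambda_t(M_t))\le\chi_t|v|^2$. Since $v$ is arbitrary and $D_t$ is invertible, (3.3) follows. $\square$

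From here through Lemma 4.4, $\xi\in L^n$ is any solution of (3.3). The substitution $(S(x),\xi,\lambda)\to(S(-x),-\xi,-\lambda)$ preserves (3.3). So in the rest of this section we may assume that $S''\ge2c_0>0$ on an interval $(-\eta,0)$. Put
$$Q_\sigma=\mathbb E_\sigma S(\xi-M_\sigma),\qquad\Gamma_{\sigma,\tau}=\int_\sigma^\tau1_{\{\xi<M_s<\xi+\eta\}}|Z_s|^2ds.$$

**Lemma 3.2.** *For stopping times $\sigma\le\tau\le T$,*
$$Q_\sigma+c_0\,\mathbb E_\sigma\Gamma_{\sigma,\tau}\le\mathbb E_\sigma Q_\tau+\mathbb E_\sigma\int_\sigma^\tau\lambda_s\cdot Z_s\,ds. \tag{3.4}$$

**Proof.** First replace $\tau$ by its minimum with the first time $s\ge\sigma$ at which $|M_s|+\int_\sigma^s|Z|^2\ge j$. For a partition $(t_i)$ of $[0,T]$, put $\sigma_i=(t_i\vee\sigma)\wedge\tau$ and $m_i=M_{\sigma_i}$. By convexity,
$$S(\xi-m_{i+1})-S(\xi-m_i)\ge-S'(\xi-m_i)(m_{i+1}-m_i)+c_01_{\{m_i,m_{i+1}\in(\xi,\xi+\eta)\}}(m_{i+1}-m_i)^2.$$
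Sum over $i$, apply $\mathbb E_\sigma$, and let the mesh tend to zero.

By (3.1)–(3.3) and dominated convergence, the first terms on the right converge in $L^1$ to $-\mathbb E_\sigma\int_\sigma^\tau\lambda\cdot Z\,ds$. Along a subsequence, the discrete quadratic variation measures converge weakly a.s. to $|Z_s|^2ds$ on $[\sigma,\tau]$. The set $\{s:\xi<M_s<\xi+\eta\}$ is open, so the sum of the last terms has lower limit at least $c_0\Gamma_{\sigma,\tau}$. Fatou's lemma gives (3.4) for the stopped time.

Finally let $j\to\infty$, using $S(\xi-M_s)\le K(1+\sup_t|M_t|^n)\in L^1$. $\square$

**Theorem 3.3.** *For every $j\ge1$ there is a constant $K_j$ such that, for all $t$,*
$$\mathbb E_t|\xi-M_t|^j\le K_j(\kappa^2\theta_t)^{j/2}\qquad\text{a.s.}$$

**Proof.** *Step 1: $Q$ is bounded.* Since $x^-\le K(1+S(x))$, there is $K_0$ with
$$\mathbb E_\sigma|\xi-M_\sigma|=2\,\mathbb E_\sigma(\xi-M_\sigma)^-\le K_0(1+Q_\sigma).$$
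Let $I=\int_0^\cdot\lambda\cdot dW$ and $\tau_0=\sigma$. Let $\tau_{i+1}$ be the first time after $\tau_i$ at which $|I-I_{\tau_i}|=1/(2K_0)$, or $T$ if there is no such time. Then
$$\mathbb E_{\tau_i}\int_{\tau_i}^{\tau_{i+1}}\lambda\cdot Z\,ds=\mathbb E_{\tau_i}\big[(\xi-M_{\tau_i})(I_{\tau_{i+1}}-I_{\tau_i})\big]\le\tfrac12(1+Q_{\tau_i})1_{\{\tau_i<T\}}.$$
By (3.4), $Q_{\tau_i}\le2\,\mathbb E_{\tau_i}Q_{\tau_{i+1}}+1_{\{\tau_i<T\}}$.

Choose $a$ with $\cosh(a/(2K_0))=8$. Optional stopping of the martingales $\cosh(a(I_s-I_{\tau_i}))\exp(-\frac{a^2}2\int_{\tau_i}^s|\lambda|^2)$ gives $\mathbb P_\sigma(\tau_i<T)\le K8^{-i}$.

Put $V=\mathbb E_\sigma\int_\sigma^T|Z|^2ds$. By (3.4) with $\tau=T$ and the Cauchy–Schwarz inequality, $\mathbb E_\sigma Q_{\tau_i}\le K8^{-i/2}\sqrt V$. Hence $2^i\mathbb E_\sigma Q_{\tau_i}\to0$, and iteration gives $Q_\sigma\le K\sum_i4^{-i}$. Thus $\mathbb E_\sigma|\xi-M_\sigma|$ is bounded, uniformly in $\sigma$.

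*Step 2: the drawdown.* Put $M^*=\sup_{s\ge\sigma}|M_s-M_\sigma|$ and $\mathcal D=\max_{s\ge\sigma}M_s-\xi\le2M^*$. Itô's formula for the squared running drawdown gives $\mathbb E_\sigma\mathcal D^2=V$, and Doob's inequality gives $\mathbb E_\sigma(M^*)^2\le4V$.

Apply the John–Nirenberg inequality at the first time that $|M-M_\sigma|=1$. This yields
$$\mathbb E_\sigma(M^*)^4\le\mathbb E_\sigma(M^*)^2+K\,\mathbb P_\sigma(M^*\ge1)\le KV.$$
Therefore $V\le\mathbb E_\sigma[\mathcal D^2\wedge R^2]+KV/R^2$ for every $R>0$. A large fixed $R$ gives
$$V\le K\,\mathbb E_\sigma\big[(\mathcal D/2)^2\wedge(\eta/3)^2\big]. \tag{3.5}$$

*Step 3: occupation above the terminal value.* Let $0<z<\eta/3$ and $\varepsilon>0$. If $\mathcal D>2z$, one of the levels $M_\sigma+(i+\frac12)z$, $i\in\mathbb Z$, lies in $(\xi+z,\xi+2z]$. The path visits this level and later leaves its open $z$-neighborhood, which is contained in $(\xi,\xi+\eta)$.

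Fix $i$ and condition on the first visit to the $i$-th level. By Chebyshev's inequality, the probability of leaving the neighborhood before accumulating quadratic variation $\varepsilon z^2$ is at most $\varepsilon$. Hence
$$\mathbb P_\sigma(\mathcal D>2z)\le\mathbb P_\sigma(\Gamma_{\sigma,T}\ge\varepsilon z^2)+\varepsilon\sum_{i\in\mathbb Z}\mathbb P_\sigma\big(M^*\ge|i+\tfrac12|z\big).$$
Integrate against $2z\,dz$ over $(0,\eta/3)$. Since $\sum_i(i+\frac12)^{-2}<\infty$, (3.5) gives $V\le K\varepsilon^{-1}\mathbb E_\sigma\Gamma_{\sigma,T}+K\varepsilon V$.

Fix a small $\varepsilon$ and use (3.4) with $\tau=T$. We obtain $V\le K(\kappa^2\theta_\sigma V)^{1/2}$, so $V\le K\kappa^2\theta_\sigma$. The John–Nirenberg inequality on $[t,T]$ completes the proof. $\square$

## 4 Uniqueness of ONEC: energy of the put function

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $H^1(\mathbb R)$, so that $\|f\|^2=|f|_2^2+|f'|_2^2$, where $|\cdot|_2$ is the $L^2$ norm. For vector-valued functions, inner products are taken componentwise and squared norms are summed. The function $r(x)=\frac12e^{-|x|}$ satisfies
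$$\langle f,r\rangle=f(0),\qquad\|r\|^2=\tfrac12,\qquad|r|_2^2=\tfrac14.$$

A *put function* is a function $U(x)=\mathbb E(x-Y)^+$, where $Y$ is centered and has moments of all orders. The put functions of the Laplace and the normal law are
$$\Psi_L(x)=x^++r(x),\qquad\Psi_G(x)=x\Phi(x)+\varphi(x).$$

### 4.1 A deterministic inequality

For $\Psi\in\{\Psi_L,\Psi_G\}$, $\ell\in(0,1]$ and $p\in H^1(\mathbb R)$, define
$$H=\|p\|^2,\quad\delta=p(0),\quad\Delta=\langle p,\Psi''\rangle,\quad G=\ell^{-2}\Big(\frac H2+|p|_2^2+\langle p,\Psi-x\Psi'\rangle\Big)-\Delta. \tag{4.1}$$
If $p\ne0$, also put $\gamma=1-2\delta^2/H\in[0,1]$.

**Lemma 4.1.** *There is an absolute constant $c>0$ with the following property. Let $p\neq0$ satisfy $\|p-(U-\Psi)\|\le c$ for a put function $U$, and assume one of:*

- *(i) $\Psi=\Psi_L$ and $0.55\le H\le0.6$;*
- *(ii) $\Psi=\Psi_L$, $\ell=1$ and $0.17\le H\le0.6$;*
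- *(iii) $\Psi=\Psi_G$, $\ell=1$ and $\|U-\Psi_L\|\le\sqrt{0.17}+c$.*

*Then*
$$1-2\gamma\Delta\ge c,\qquad G(1-2\gamma\Delta)-2\gamma\Delta^2\ge cH. \tag{4.2}$$

**Proof.** Write $o=U-x^+\ge0$.

*Cases (i) and (ii).* Here $\Psi''=r$ and $\Psi-x\Psi'=(1+|x|)r$. Also $(1-\partial_x^2)[(1+|x|)r]=2r$. Hence $\Delta=\delta$ and
$$G(1-2\gamma\Delta)-2\gamma\Delta^2=\ell^{-2}G_1(1-2\gamma\delta)-\delta,\qquad G_1:=\tfrac H2+|p+r|_2^2-\tfrac14.$$

Suppose $o(0)>0$, and let $\alpha=\mathbb P(Y<0)\in(0,1)$. The supporting line $U(x)\ge U(0)+\alpha x$ gives
$$|o|_2^2\ge\frac{o(0)^3}3\Big(\frac1\alpha+\frac1{1-\alpha}\Big)\ge\frac43\,o(0)^3.$$
The last bound is trivial if $o(0)=0$. Since $\|p+r-o\|\le c$, we get $G_1\ge G_0-Kc$ with an absolute $K$, where
$$G_0=\frac H2-\frac14+\frac43\Big(\frac12+\delta\Big)^3=\frac H2-\frac1{12}+g,\qquad g=\delta+2\delta^2+\frac43\delta^3.$$

For $H\le0.6$ we have $2\gamma\delta=2\delta-4\delta^3/H\le\frac43\sqrt{H/6}<\frac12$. Direct multiplication gives
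$$G_0(1-2\gamma\delta)-\delta=\Big(\frac H2-\frac1{12}\Big)(1-2\gamma\delta)+\frac{4\delta^3g}H-\frac83\delta^3(1+\delta).$$
If $\delta\le0$, the last two terms are nonnegative, because $g$ has the sign of $\delta$ and $\delta>-1$. If $\delta>0$, then $g\ge\delta(1+\delta)$, so their sum is at least $4(1+\delta)\delta^3(\delta/H-\frac23)$. This is negative only when $\delta<0.4$, and $\delta^3(\delta/H-\frac23)\ge-H^3/48$. Thus, for $0.17\le H\le0.6$,
$$G_0(1-2\gamma\delta)-\delta\ge\frac H4-\frac1{24}-\frac{H^3}8>0.0002.$$
This proves (4.2) in case (ii) when $c$ is small. In case (i) we also have $G_0>0.02$, because $\delta\ge-\sqrt{0.3}$. So $\ell^{-2}G_1\ge G_1$, and the same bound applies.

*Case (iii).* Now $\Psi''=\Psi-x\Psi'=\varphi$, so $\Delta=\langle p,\varphi\rangle$ and $G=H/2+|p|_2^2$. We use
$$\varphi(0)=0.398942\ldots,\quad|\varphi|_2^2=0.282094\ldots,\quad\|\varphi\|^2=\tfrac32|\varphi|_2^2,\quad|\varphi-\varphi''|_2^2=\tfrac{11}4|\varphi|_2^2.$$
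We first claim that, for small $c$,
$$\Delta\le\delta+0.117,\quad\Delta\le0.532|p|_2+0.361\delta+0.028,\quad\Delta\le0.39,\quad\Delta\le\tfrac\delta2+0.226. \tag{4.3}$$
It suffices to obtain smaller constant terms when $p=U-\Psi_G$ and $\|U-\Psi_L\|^2\le0.17$, since allowing $c>0$ changes each bound below by $O(c)$.

The identity $\int of''\,dx=\mathbb Ef(Y)-f(0)$, for $f=\Psi_G$ and $f=\varphi$, gives
$$\Delta=\mathbb E[Y\Phi(Y)]-|\varphi|_2^2=\int p\varphi\,dx+|\varphi|_2^2-\mathbb E\varphi(Y).$$
Since $\mathbb E[Y\Phi(Y)]\le\mathbb EY^+=\delta+\varphi(0)$, the first inequality holds with $0.1169$.

For the second, the maximum of $(1-e^{-x^2/2})/x$ over $x>0$ occurs where $e^{x^2/2}=1+x^2$. At that point $x^2>2.5$, and the value is $x/(1+x^2)<0.452$. Hence
$$\varphi(0)-\mathbb E\varphi(Y)\le0.1805\,\mathbb E|Y|=0.361(\delta+\varphi(0)),$$
and the second inequality holds with $0.0272$.

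For the last two, put $f=U-\Psi_L$. Then $\Delta=\varphi(0)-|\varphi|_2^2+\langle f,\varphi\rangle$ and $\delta=\frac12-\varphi(0)+\langle f,r\rangle$. Apply the Cauchy–Schwarz inequality to $\langle f,\varphi\rangle$ and to $\langle f,\varphi-r/2\rangle$, using $\|\varphi-r/2\|^2=\|\varphi\|^2-\varphi(0)+\frac18$. This gives the two inequalities with $0.3851$ and $0.2256$, and proves (4.3).

In particular, $1-2\gamma\Delta\ge0.22$. Put $R=\gamma H=\|p-2\delta r\|^2$ and
$$\Pi=\tfrac H2\,G(1-2\gamma\Delta)=\big(\delta^2+|p|_2^2+\tfrac R2\big)\big(\delta^2+(\tfrac12-\Delta)R\big).$$
Then $\Pi\ge0.05H^2$, and the left side of the second inequality in (4.2) equals $\frac2H(\Pi-R\Delta^2)$. So it remains to prove $\Pi\ge1.04R\Delta^2$.

Suppose first that $\Delta\le0.2$. Then $\Pi\ge R(0.8\delta^2+0.15R+0.3|p|_2^2)$. We have
$$\Delta=2\varphi(0)\delta+\langle p-2\delta r,\varphi-2\varphi(0)r\rangle,\qquad\|\varphi-2\varphi(0)r\|^2<0.105.$$
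The Cauchy–Schwarz inequality gives $\Delta^2\le1.5(0.8\delta^2+0.15R)$. Also $\Delta=\int p(\varphi-\varphi'')dx$, so $\Delta^2\le0.776|p|_2^2$. Together these give $\Pi\ge1.05R\Delta^2$.

Suppose next that $0.2\le\Delta\le0.39$, so that $\delta>0$. By the Cauchy–Schwarz inequality, $\Pi\ge R\,\Xi^2$, where
$$\Xi=\sqrt{(\delta^2+|p|_2^2)(\tfrac12-\Delta)}+\delta/\sqrt2.$$
By (4.3),
$$\sqrt{\delta^2+|p|_2^2}\ge0.45\delta+0.89|p|_2\ge1.672\Delta-0.154\delta-0.047.$$
Since $1/\sqrt2-0.154\sqrt{0.3}>0.62$, a second use of (4.3) gives
$$\Xi-\Delta\ge\sqrt{\tfrac12-\Delta}\,(1.672\Delta-0.047)+0.62\max\{\Delta-0.117,\ 2\Delta-0.452\}-\Delta.$$
The right side is concave on $[0.2,0.335]$ and on $[0.335,0.39]$. Its values at $0.2$, $0.335$ and $0.39$ exceed $0.0088$, $0.0085$ and $0.014$, respectively. Hence $\Xi\ge1.02\Delta$, which completes the proof. $\square$

### 4.2 Dynamics of the energy

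In this subsection we assume that $y_t>0$ for all $t<T$. For $\ell\in(0,1]$, put
$$b_t=\frac{\sqrt{y_t}}\ell,\qquad U^\ell_t(x)=\mathbb E_t\Big(x-\frac{\xi-M_t}{b_t}\Big)^+.$$
By (2.4), $\kappa^2\theta_t\le Ky_t$. Theorem 3.3 therefore shows that $U_t^\ell-x^+$ and its derivative are bounded by $K_j(1+|x|)^{-j}$ for every $j$, uniformly in $(t,\ell)$. With $o_t=U^1_t-x^+$, scaling gives
$$\|U^\ell_t-\Psi_L\|^2=\tfrac12-2\ell\,o_t(0)+\ell\,|o_t'|_2^2+\ell^3|o_t|_2^2. \tag{4.4}$$
The coefficients of this polynomial in $\ell$ are uniformly bounded. Fix $\ell_0\in(0,1]$ at which it is at most $0.54$, and consider only $\ell\in[\ell_0,1]$.

To control $\nu$ away from the origin, we use the weight $w(x)=(1+L^2x^2)^n$, where $L\ge1$ is chosen later. Constants that depend on $L$ are written $K_L$. Put $\varpi(x)=w(b_tx)$ and $a_j(x)=(w^{(j)}/w)(b_tx)$, and define
$$p_t=\varpi\,(U^\ell_t-\Psi).$$
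When $b_t\le1$, multiplication by $a_1$ or $a_2$ has norm at most $K_L$ on $H^1$, and
$$\|p_t-(U^\ell_t-\Psi)\|+\|(\varpi-1)\Psi''\|+\|(\varpi-1)(\Psi-x\Psi')\|\le K_Lb_t. \tag{4.5}$$
From now on, $H,\delta,\Delta,G,\gamma$ are the quantities (4.1) for $p_t$.

**Lemma 4.2.** *There is an $(H^1)^d$-valued process $q$ such that, on $[0,T)$,*
$$dH=\frac2b\langle p,q\rangle\cdot dW+\frac1{b^2}\Big[\|q\|^2-\Delta(|Z|^2-|\bar Z|^2)+G|\bar Z|^2+\mathcal E\Big]dt, \tag{4.6}$$
*where*
$$\mathcal E=\big\langle p,(\varpi-1)\big[\ell^{-2}|\bar Z|^2(\Psi-x\Psi')-|Z|^2\Psi''\big]\big\rangle-2b\langle p,a_1Z\cdot q\rangle+b^2|Z|^2\langle p,(a_2-2a_1^2)p\rangle.$$
*Moreover, with $h_\Psi(b)=\int S''(bx)\Psi''(x)dx$,*
$$h_\Psi(b)Z+\nu(\{0\})\,q(0)+\int_{x\ne0}\frac{(q+ba_1pZ)(x/b)}{w(x)}\,\nu(dx)=h(y)\bar Z. \tag{4.7}$$

**Proof.** Let $\mathbb H_w=\{f:wf\in H^1\}$. Since $\xi$ has moments of all orders, $x\mapsto(x-\xi)^+-x^++\xi\Phi(x)$ belongs to $L^2(\Omega;\mathbb H_w)$. So $P_t(x)=\mathbb E_t(x-\xi)^+$ satisfies $dP_t(x)=\zeta_t(x)\cdot dW_t$, with $\zeta_t+Z_t\Phi\in\mathbb H_w^d$.

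Put $\hat q(x)=\zeta(M+bx)+Z\Psi'(x)$ and $q=\varpi\hat q-ba_1pZ$. Consider the $H^1$-valued process
$$f_t(z)=w(z-M_t)\Big[P_t(z)-b_t\Psi\Big(\frac{z-M_t}{b_t}\Big)\Big],\qquad f_t(M_t+b_tx)=b_tp_t(x).$$
For both choices of $\Psi$, the function $\Psi''$ and its weak derivative are bounded and decay exponentially. Hence $(b,m)\mapsto b\Psi((\cdot-m)/b)-(\cdot)^++m\Phi$ is a $C^{1,2}$ map into $\mathbb H_w$. Itô's formula in Hilbert space (Da Prato and Zabczyk, 2014, Chapter 4) therefore applies. Evaluated at $z=M+bx$, the diffusion coefficient of $f$ is $q(x)$, and its drift is
$$-\varpi\Big[\dot b\,(\Psi-x\Psi')+\frac{|Z|^2}{2b}\Psi''\Big]-a_1Z\cdot q+b|Z|^2\big(\tfrac12a_2-a_1^2\big)p.$$
Now $H=b^{-3}|f|_2^2+b^{-1}|f'|_2^2$ and $-2b\dot b=\ell^{-2}|\bar Z|^2$. A second application of Itô's formula gives (4.6).

For (4.7), fix $b>0$. For every $z$,
$$S'(z)=h_\Psi(b)z+\int\big[(x-z)^+-x^++z\Psi'(x/b)\big]\nu(dx).$$
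Indeed, both sides vanish at $0$, and integration by parts shows that their derivatives agree a.e. Substitute $z=\xi-m$, take conditional expectations, and compare martingale integrands. This is legitimate because integration against a translate of $\nu$ is a bounded functional on $\mathbb H_w$. We obtain
$$\Lambda_t(m)=h_\Psi(b)Z_t+\int\big[\zeta_t(m+x)+Z_t\Psi'(x/b)\big]\nu(dx).$$
By continuity, this holds outside one null set for all $(m,b)$. Take $(m,b)=(M_t,b_t)$, and use (3.3) and $a_1(0)=0$. $\square$

Equation (4.7) bounds $Z-\bar Z$ essentially by $q(0)$, and the term $\|q\|^2$ in (4.6) controls $q(0)$. Passing to a high power of $H$ removes the component of $q$ along $p$. This produces the factor $\gamma$ in (4.2).

**Lemma 4.3.** *There are $L\ge1$ and $t_0<T$ such that the following hold on $[t_0,T)$, for all $\ell\in[\ell_0,1]$ and both choices of $\Psi$.*

1. *$\|p_t-(U_t^\ell-\Psi)\|\le c$ and $\big|H_t-\|U^\ell_t-\Psi\|^2\big|\le0.01$.*
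2. *Let $H_*\ge0$. If one of the cases (i)–(iii) of Lemma 4.1, with $U=U^\ell_t$, holds a.e. on $\{H>H_*\}$, then $H\le H_*$.*

**Proof.** For any $L$, part 1 follows from (4.5) when $t_0$ is close to $T$. In particular, $H$ is then bounded by a constant independent of $L$.

We work at a point where $H>0$ and one of (i)–(iii) holds. Put
$$\Sigma^2=\|q\|^2+H|\bar Z|^2.$$
We claim that, for any $\varepsilon\in(0,1)$, one can choose first $L$ and then $t_0$ so that
$$|Z-\bar Z|\le2|q(0)|+\varepsilon\Sigma,\qquad|\mathcal E|\le\varepsilon\Sigma^2. \tag{4.8}$$

Convexity of $S$ gives
$$|\nu(\{0\})|=|S''(0+)-S''(0-)|\le2h(0).$$
Both $h_\Psi(b_t)$ and $h(y_t)$ tend to $h(0)>0$ as $t\uparrow T$, uniformly in $\ell$. In case (iii) they are equal, and in the other cases $|\bar Z|\le3\Sigma$. The integral in (4.7) is bounded by
$$\big(\|q\|+K_Lb\sqrt H\,|Z|\big)\int_{x\ne0}w^{-1}d|\nu|,$$
and the last factor tends to zero as $L\to\infty$. Use $|Z|\le|\bar Z|+|Z-\bar Z|$ and absorb the small multiple of $|Z-\bar Z|$. This gives the first part of (4.8), and hence $|Z-\bar Z|+\sqrt H\,|Z|\le K\Sigma$.

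By (4.5), $|\mathcal E|\le K_Lb\Sigma^2$ follows at once in cases (i) and (ii). It also follows in case (iii), where the first term of $\mathcal E$ equals $(|\bar Z|^2-|Z|^2)\langle p,(\varpi-1)\varphi\rangle$. This proves (4.8).

Next,
$$q(0)=\Big\langle q,\,r-\frac\delta Hp\Big\rangle+\frac\delta H\langle p,q\rangle,\qquad\Big\|r-\frac\delta Hp\Big\|^2=\frac\gamma2.$$
By (4.8) we can therefore write $Z=\bar Z+\sqrt{2\gamma}\,z+\rho$, with $z,\rho\in\mathbb R^d$ and
$$|z|\le\|q\|,\qquad|\rho|\le\sqrt{2/H}\,|\langle p,q\rangle|+\varepsilon\Sigma.$$
Since $|\Delta|\le\sqrt H$, the bracket in (4.6) is at least
$$\|q\|^2-|z|^2+\Big\{(1-2\gamma\Delta)|z|^2-2\sqrt{2\gamma}\,\Delta\,z\cdot\bar Z+G|\bar Z|^2\Big\}-K|\rho|(\Sigma+|\rho|)-\varepsilon\Sigma^2.$$

Regard the expression in braces as a quadratic form in $(z,\sqrt H\bar Z)$. Its $2\times2$ matrix has entries bounded in terms of $\ell_0$. By (4.2), its first diagonal entry and its determinant are at least $c$. So the form is at least $c_1(|z|^2+H|\bar Z|^2)$, where $c_1\in(0,1]$ depends only on $\ell_0$.

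Neither $c_1$ nor $K$ depends on $\varepsilon$ or $L$. We may thus fix $\varepsilon$ so small that, by Young's inequality, the bracket in (4.6) is at least
$$\frac{c_1}2H|\bar Z|^2-\frac KH|\langle p,q\rangle|^2. \tag{4.9}$$

Finally let $Y=((H-H_*)^+)^k$, with an integer $k\ge3$. For large $k$, the second-order term in Itô's formula dominates the last term of (4.9). The drift of $Y$ is then at least
$$\tfrac12kc_1\ell_0^2\,Y|\bar Z|^2/y\ \ge\ Y|\bar Z|^2/y.$$
Since $\dot y=-|\bar Z|^2$, the process $yY$ is a bounded nonnegative submartingale on $[t_0,T)$. It tends to zero as $t\uparrow T$, so it vanishes. $\square$

### 4.3 The uniqueness theorem

**Lemma 4.4.** *There is $t_0<T$ such that $Z=\bar Z$ a.e. on $[t_0,T]\times\Omega$.*

**Proof.** If $y_{t_0}=0$ for some $t_0<T$, then $Z=0=\bar Z$ on $[t_0,T]$ by Theorem 3.3. Otherwise, take $L$ and $t_0$ from Lemma 4.3.

First use $\Psi_L$, and let $\mu(\ell)$ be the essential supremum of $H$ on $[t_0,T)\times\Omega$. By (4.4) and part 1 of Lemma 4.3, $\mu(\ell_0)\le0.55$. For the same reason, $|\mu(\ell)-\mu(\ell')|\le0.05$ whenever $|\ell-\ell'|$ is below a fixed positive number. By case (i), $\mu(\ell)\le0.6$ implies $\mu(\ell)\le0.55$. After finitely many steps in $\ell$ we reach $\mu(1)\le0.55$.

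Case (ii) now gives $\mu(1)\le0.17$. Hence $\|U^1_t-\Psi_L\|\le\sqrt{0.17}+c$.

Finally use $\Psi_G$ and $\ell=1$. Case (iii) applies with $H_*=0$, so $p\equiv0$. Then $q=0$ by (4.6), and $Z=\bar Z$ by (4.7). $\square$

We can now state the main result.

**Theorem 4.5.** *Consider the dynamics (2.1), with deterministic continuous coefficients and invertible $D$, and the objective (2.2) under Assumption 2.1. For every $T>0$ and $\kappa\ge0$, the control $\bar u$ in (2.4) is the unique ONEC among all admissible controls. In particular, two penalties that satisfy Assumption 2.1 and have the same even part have the same unique ONEC.*

**Proof.** Existence is Lemma 2.3. Let $u$ be any ONEC. Its terminal state $\xi$ solves (3.3). Let $t_1$ be the smallest time such that $Z=\bar Z$ a.e. on $[t_1,T]\times\Omega$, and suppose that $t_1>0$.

The variable $\xi-M_{t_1}$ is centered normal with variance $y_{t_1}$, and it is independent of $\mathcal F_{t_1}$. Put $S_1(x)=\mathbb ES(x+\sqrt{y_{t_1}}N)$. Then
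$$\mathbb E_tS'(\xi-m)=\mathbb E_tS_1'(M_{t_1}-m),\qquad t\le t_1.$$
So $M_{t_1}$ solves (3.3) on the horizon $[0,t_1]$ for the penalty $S_1$. This penalty satisfies Assumption 2.1. Its function $h$ is $h(y_{t_1}+\cdot)$, so (2.4) produces the same $\bar Z$ on $[0,t_1]$. Lemma 4.4 contradicts the minimality of $t_1$. Thus $Z=\bar Z$ on $[0,T]$.

By (2.3), the variable $\int_0^T(\pi-\bar Z)\cdot(\vartheta\,ds+dW)$ is therefore constant. Let $\mathbb Q$ be the equivalent measure under which $W+\int_0^\cdot\vartheta\,ds$ is a Brownian motion. Its density is square-integrable, so $\mathbb E^{\mathbb Q}(\int_0^T|\pi-\bar Z|^2ds)^{1/2}<\infty$. The running integral is then a $\mathbb Q$-martingale that starts at zero and has a constant terminal value. Hence it vanishes, $\pi=\bar Z$, and $u=\bar u$. $\square$

## 5 Particular cases

In this section $d=1$.

### 5.1 Semivariance and higher-order partial moments

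**Example 5.1.** Let $\kappa_2>0$ and
$$J_t(u)=\mathbb E_t[X_T]-\kappa_2\,\mathbb E_t\Big[\big((X_T-\mathbb E_t[X_T])^-\big)^2\Big].$$
Here $n=2$, so every square-integrable control is admissible, and $h\equiv\kappa_2$. By Theorem 4.5, the only ONEC is
$$\bar u_t=\frac{B_t}{\kappa_2D_t^2}\,e^{-\int_t^TA}-\frac{F_t}{D_t}.$$
This is the equilibrium for $\mathbb E_t[X_T]-\frac{\kappa_2}2\mathrm{Var}_t[X_T]$. It is also the only ONEC of an agent who penalizes the upper semivariance with weight $\kappa_2$. So in this model, an agent who dislikes only shortfalls and an agent who dislikes only windfalls must trade identically in equilibrium.

**Example 5.2.** Let
$$S(x)=\sum_{j=2}^n\big(\kappa_j^-(x^-)^j+\kappa_j^+(x^+)^j\big),\qquad\kappa_j^\pm\ge0,\quad\kappa_2^-+\kappa_2^+>0.$$
Assumption 2.1 holds, and the unique ONEC is (2.4) with
$$h(y)=\sum_{j=2}^n\binom j2(\kappa_j^-+\kappa_j^+)\,\mathbb E|N|^{j-2}\,y^{j/2-1}.$$
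It does not depend on how the weight of each order is split between the two tails. Theorem 4.5 also applies to the linear combinations of central moments in Wang et al. (2025), provided that the corresponding polynomial penalty is convex and its quadratic coefficient is positive.

### 5.2 Penalties outside Assumption 2.1

The next example shows that convexity of the even part is not enough.

**Example 5.3.** Let $dX=u\,dW$, $n=2$, and
$$S(x)=\tfrac12(x^-)^2-\tfrac a2(x^+)^2,\qquad\frac1{e-1}<a<1.$$
The even part is $\frac{1-a}4x^2$, whose only ONEC is $u\equiv0$. By the proof of Lemma 2.3, this control is also an ONEC for $S$. We construct another.

Let $\mathcal G_k$ be a gamma variable with shape $k$ and scale one. The ratio $\mathbb P(\mathcal G_k>k)/\mathbb P(\mathcal G_k<k)$ is continuous in $k$, equals $1/(e-1)$ at $k=1$, and tends to $1$ as $k\to\infty$. Choose $k>1$ at which it equals $a$, and put $\rho=k^{-1/2}$. Define
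$$dY_t=\frac{\rho Y_t}{\sqrt{T-t}}\,dW_t-\frac{Y_t}{2(T-t)}\,dt,\qquad Y_0=1,\qquad u_t=\frac{Y_t}{\sqrt{T-t}}.$$
In the time scale $s=\log(T/(T-t))$, we have $Y=\exp(\rho\beta_s-\frac12(1+\rho^2)s)$ for a Brownian motion $\beta$. Hence $\mathbb E\int_0^Tu^2dt=(1-\rho^2)^{-1}$, and $u$ is admissible.

Put $V=\int_0^Tu\,dW$. Then $1+\rho V=\frac12\int_0^\infty Y\,ds$. Dufresne (1990) showed that $\int_0^\infty e^{\rho\beta_s-\mu s}ds$ has the law of $2/(\rho^2\mathcal G_{2\mu/\rho^2})$ for $\mu>0$. So $1+\rho V$ has the law of $k/\mathcal G_{k+1}$. It follows that
$$\mathbb E[S''(V)(1+\rho V)]=\mathbb P(\mathcal G_k>k)-a\,\mathbb P(\mathcal G_k<k)=0,$$
$$\mathbb ES''(V)=\mathbb P(\mathcal G_{k+1}>k)-a\,\mathbb P(\mathcal G_{k+1}<k)>0.$$

Given $\mathcal F_t$, the variable $X_T-X_t$ is $Y_t$ times an independent copy of $V$. The function $\phi(z,y)=\mathbb ES(z+yV)$ is $C^2$ on $\{y>0\}$ with bounded second derivatives, and
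$$J_t(u^{t,\varepsilon,v})=\kappa X_t-\mathbb E_t\,\phi\big(X_{t+\varepsilon}-X_t+v(W_{t+\varepsilon}-W_t),\,Y_{t+\varepsilon}\big).$$
Apply Itô's formula, and subtract the same identity for $v=0$. We obtain
$$\lim_{\varepsilon\downarrow0}\frac{J_t(u)-J_t(u^{t,\varepsilon,v})}\varepsilon=\frac{v^2}2\,\mathbb ES''(V)+vu_t\,\mathbb E[S''(V)(1+\rho V)]\ge0.$$
Thus $u$ is a second ONEC. Its terminal law is a shifted inverse gamma law.

**Example 5.4.** Let $S(x)=(x^-)^\alpha$ with $1<\alpha<2$, take $n=2$ in Definition 2.2, and suppose that $\lambda$ never vanishes. The penalty is convex, but $S''$ is unbounded at the origin. Here $h(y)$ is a positive multiple of $y^{\alpha/2-1}$, so $h^2$ is integrable at zero.

For any $T_0\in[0,T]$, use (2.4) before $T_0$ with $\theta_t$ replaced by $\theta_t-\theta_{T_0}$, and take $\pi=0$ from $T_0$ on. Before $T_0$, the proof of Lemma 2.3 applies. From $T_0$ on, a nonzero spike gains $O(\varepsilon)$ and costs a positive multiple of $\varepsilon^{\alpha/2}$. So each $T_0$ gives a different ONEC. The same effect for the standard deviation is noted by Wang, Liu and Wei (2025, Remark 2.2).

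## 6 Concluding remark

For linear dynamics with deterministic coefficients in a complete market, and for the convex penalties of Assumption 2.1, the deterministic equilibrium is the only open-loop one. The irrelevance of the odd part of the penalty is therefore a property of the game itself, and does not come from restricting attention to deterministic controls. This includes the mean-semivariance problem.

We have not treated uniqueness of closed-loop equilibria, or random coefficients. Nor does the theorem cover penalties with a kink, penalties of exponential growth, or penalties with $S''(0-)=S''(0+)=0$, such as the third lower partial moment alone.
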